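# Exact Completion of Whitened Designs at the Counting Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Gjølbye et al. (2026) showed that filling the missing entries of a whitened design with zeros limits the accuracy of spectral partial least squares, however strong the signal. We ask whether those entries can be computed instead. The design is a deterministic $N\times D$ matrix with orthogonal columns, observed on a random set of entries. We assume that it has small entries, nearly equal leverage and weakly correlated rows. If the missing fraction stays below $D/(2N)$, we prove that the whole design can be recovered to any accuracy $\epsilon$ in $O(N^3\log(N/\epsilon))$ operations. Above that fraction, every such design has a continuum of completions. Efficient recovery therefore extends to the point where the unknowns outnumber the orthogonality equations. In particular, every square orthogonal matrix with entries at most $N^{-c}$ can be completed in polynomial time from any fixed fraction of its entries above one half. The algorithm starts from a leave-one-out form of Newton's polar iteration, whose error we track by a scalar recursion that requires no randomness in the design.

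## 1 Introduction

Spectral partial least squares (PLS-SVD) extracts the leading singular pair of the cross-covariance between a design and a response. Gjølbye et al. (2026) study it when the design $X_\star\in\mathbb R^{N\times D}$ is whitened, so that $X_\star^\top X_\star=NI$, and each entry is then kept with probability $\rho_x$. They prove that zero-filling tilts the estimated direction. Under equal leverage, with $N/D\to\alpha_x$, its squared overlap with the truth tends at high signal to the ceiling
$$\kappa=\frac{\alpha_x\rho_x}{\alpha_x\rho_x+1-\rho_x}.$$
Low-rank imputation has little to work with, because all singular values of $X_\star$ are equal. In their experiments, tuned nuclear-norm imputation of the design returns the zero fill.

Whitening does, however, leave $D(D+1)/2$ quadratic equations for about $(1-\rho_x)ND$ unknown entries. We ask whether these equations can be solved. They outnumber the unknowns when $\alpha_x(1-\rho_x)<1/2$. This count does not show that a particular design can be recovered, and it offers no way to solve order $N^2$ simultaneous quadratic equations.

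We show that a polynomial-time algorithm reaches the counting bound for each design in a large deterministic class. There are three contributions.

- **Completion transition** (Theorem 3.5). If $\alpha_x(1-\rho_x)<1/2$, the algorithm converges geometrically to the true design. If the inequality is reversed, the design is not an isolated solution. For square designs, the only hypothesis is a mild bound on the largest entry.
- **State evolution** (Theorem 3.2). We determine the error of an iteration that alternates a spectral step with the same entrywise mask. The result holds for a fixed design, in every row and column.
- **Removal of the ceiling** (Corollary 3.7). Below the transition, PLS-SVD with the completed design has the threshold and recovery curves of an unmasked design.

## 2 Related work

**Matrix recovery.** Classical matrix completion relies on low rank (Candès and Recht, 2009; Keshavan et al., 2010). From the latter paper we borrow the plan of an initial estimate followed by local descent. The closest result we know for orthogonal matrices is due to Chandrasekaran et al. (2012). They recover an $N\times N$ orthogonal matrix by spectral-norm minimization from about $3N^2/4$ Gaussian measurements, and Cai et al. (2016) treat a noisy version. We need a fraction just above $1/2$, and our measurements are individual entries. We know of no earlier efficient algorithm that reaches this bound from sampled entries.

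**Message passing.** Our first stage follows orthogonal and vector approximate message passing (Ma and Ping, 2017; Rangan et al., 2019), which Xue et al. (2019) applied to low-rank recovery. State evolution is known for nonseparable denoisers with Gaussian measurements (Berthier et al., 2020), and for separable denoisers with more general matrices (Bayati et al., 2015; Dudeja et al., 2023; Wang et al., 2024). The use of non-backtracking polynomial iterates comes from Bayati et al. Spectral denoisers have recently been analyzed for random sensing operators (Chen and El Alaoui, 2026; Nguyen et al., 2026). He et al. (2026) combine spectral and entrywise steps, with a state evolution that rests on a conjecture. In a different extensive-rank problem, Maillard et al. (2024) predict that message passing attains the parameter count.

**Random-matrix tools.** We use the cactus expansions of traffic probability (Male, 2020), which Gorini et al. (2026) develop for delocalized deterministic matrices. Lemma B.1(a) is a form of the bound of Mingo and Speicher (2012). Part (b), proved by packing spanning trees, lets us handle entries much larger than $N^{-1/2}$. The local analysis concerns random subsets of a tight frame, whose spectra were studied by Haikin et al. (2017) and Kunisky (2023). We prove directly the lower bound that we need.

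## 3 Theory of completion for whitened designs

### 3.1 Problem setup

Put $U:=X_\star/\sqrt N$, so that $U^\top U=I_D$. The matrix $U$ is deterministic. The mask $S\in\{0,1\}^{N\times D}$ has independent Bernoulli entries with fixed mean $\rho_x\in(0,1)$, and we observe $S$ and $S\odot U$. Write
$$q:=1-\rho_x,\qquad \gamma_N:=D/N\longrightarrow\gamma=1/\alpha_x\in(0,1].$$
The **coherence** of the design is
$$\mu_N:=\max\big\{\|U\|_{\max},\ \|UU^\top-\gamma_NI\|_{\max}\big\},$$
where $\|\cdot\|_{\max}$ is the largest absolute entry. The second term controls the spread of the leverages and the correlations between rows. It vanishes when $D=N$.

> **Assumption 3.1 (Weak incoherence).** For all large $N$, $\mu_N\le\exp\{-(\log\log N)^3\}$.

Any bound $\mu_N\le N^{-c}$ with $c>0$ suffices. Every square Hadamard design qualifies. So do Haar designs and uniformly chosen sets of $D$ columns of a Hadamard matrix, for which $\mu_N=O(\sqrt{\log N/N})$ with probability tending to one. Below, "with high probability" means with probability $1-O(N^{-10})$.

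### 3.2 Predicting an entry from the others

For a polynomial $p$ and $A\in\mathbb R^{N\times D}$, define the **leave-one-out prediction**
$$\mathcal F_p(A)_{ki}:=\big[A'\,p(A'^\top A')\big]_{ki},\qquad A':=A-A_{ki}e_ke_i^\top. \tag{1}$$
This is a polynomial in the numbers $[(AA^\top)^j]_{kk}$, $[(A^\top A)^j]_{ii}$ and $[A(A^\top A)^j]_{ki}$. All entries of $\mathcal F_p(A)$ can therefore be computed in $O(N^3)$ operations. Starting from $F_0=0$, iterate
$$A_n:=F_n+\rho_x^{-1}S\odot(U-F_n),\qquad F_{n+1}:=\mathcal F_{p_n}(A_n). \tag{2}$$
Only observed entries are used, and $A_0$ is the rescaled zero-filled design.

Let $W$ have independent $\mathcal N(0,1/N)$ entries, and let $\nu_t$ be the limiting eigenvalue distribution of $(U+\sqrt tW)^\top(U+\sqrt tW)$. Up to scale, this is the masked Gram law of Gjølbye et al. at retention $1/(1+t)$. Define
$$d_p:=(1-\gamma)\int p\,d\nu_t+\gamma\iint\frac{\lambda p(\lambda)-\lambda'p(\lambda')}{\lambda-\lambda'}\,d\nu_t(\lambda)\,d\nu_t(\lambda'),$$
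$$\mathcal E(p,t):=1-2\int\lambda\,(p-d_p)\,d\nu_t+\int\lambda\,(p-d_p)^2\,d\nu_t. \tag{3}$$

> **Theorem 3.2 (State evolution).** Fix polynomials $p_0,p_1,\dots$, and set $\varepsilon_0=1$ and $\varepsilon_{n+1}=\mathcal E(p_n,\,q\varepsilon_n/\rho_x)$. If $\mu_N\to0$, then for each fixed $n$,
> $$D^{-1}\,\mathbb E\|F_n-U\|_F^2\longrightarrow\varepsilon_n.$$
> Under Assumption 3.1, with high probability every column of $F_n-U$ has squared norm $\varepsilon_n+o(1)$ and every row has squared norm $\gamma\varepsilon_n+o(1)$, uniformly.

> **Proposition 3.3 (Contraction).** For $0<t<1$, $\ \inf_p\mathcal E(p,t)\le(2/\gamma-1)\,t$.

One step can thus multiply the error by at most any prescribed factor exceeding
$$\frac q{1-q}\cdot\frac{2-\gamma}{\gamma}. \tag{4}$$
This quantity is below one exactly when $q<\gamma/2$.

**Origin of the threshold.** The polynomials in Proposition 3.3 approximate a multiple of $1/\lambda$. For a square design, the prediction then approximates a multiple of $A^{-\top}$, the matrix used in Newton's polar iteration (Higham, 1986). When $\Xi$ is independent noise of energy $t$, the terms of
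$$(U+\Xi)^{-\top}=U-U\Xi^\top U+U\Xi^\top U\Xi^\top U-\cdots$$
are asymptotically orthogonal, with energies $1,t,t^2,\dots$. Multiplying by $1-t$ leaves error $t$, and the mask multiplies that error by $q/\rho_x$. The single condition $q<\rho_x$ makes the first series converge and makes every later step contract.

### 3.3 Geometry and local stability

Write $\operatorname{sym}M=(M+M^\top)/2$. The orthogonal projection onto the normal space of $\{Z:Z^\top Z=I\}$ at $U$ is
$$P^\perp H:=U\operatorname{sym}(U^\top H),$$
and $P:=I-P^\perp$ projects onto the tangent space.

> **Proposition 3.4 (Local stability).** Suppose Assumption 3.1 holds and $q\ne\gamma/2$. There is $c=c(\gamma,q)>0$ such that, with high probability:
>
> (i) if $q<\gamma/2$, then $\|S\odot H\|_F\ge c\|H\|_F$ for every tangent $H$;
>
> (ii) if $q>\gamma/2$, then $\|H-S\odot H\|_F\ge c\|H\|_F$ for every normal $H$.

In case (i), the observable loss
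$$L(Z):=\tfrac18\|Z^\top Z-I\|_F^2+\tfrac12\|S\odot(Z-U)\|_F^2 \tag{5}$$
is strongly convex on an operator-norm ball of constant radius around $U$. It remains to find a point in that ball.

### 3.4 The completion transition

The algorithm first uses its own randomness to write $S$ as the entrywise maximum of two independent Bernoulli masks $S^{(1)}$ and $S^{(2)}$. The second has a small retention $\eta$. It then runs three stages.

1. Take a fixed number of steps of (2), using $S^{(1)}$ and its retention. Clip the entries of the last $F_n$ to $[-1/\log N,\,1/\log N]$, and call the result $F$.
2. Set $Z_0:=F+\eta^{-1}S^{(2)}\odot(U-F)$.
3. Starting at $Z_0$, run projected gradient descent on $L$ with step $1/3$ over $\{Z:\|Z-Z_0\|_{\rm op}\le\delta\}$. Call the iterates $Z_j$.

The polynomials, the number of steps in stage 1, and the constants $\eta,\delta$ depend only on $(\gamma,q)$. The projection clips the singular values of $Z-Z_0$. We count a singular value decomposition as $O(N^3)$ operations.

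> **Theorem 3.5 (Completion transition).** Let the designs satisfy Assumption 3.1.
>
> (i) If $\alpha_x(1-\rho_x)<1/2$, there is $c=c(\gamma,q)>0$ such that, with high probability,
> $$\|Z_j-U\|_F\le\sqrt N\,(1-c)^j\qquad\text{for all }j\ge0.$$
> Accuracy $\epsilon$ is reached in $O(N^3\log(N/\epsilon))$ operations.
>
> (ii) If $\alpha_x(1-\rho_x)>1/2$, then with high probability the set $\{Z:Z^\top Z=I,\ S\odot Z=S\odot U\}$ is, near $U$, a manifold of dimension $(q-\gamma/2+o(1))ND$. No procedure, efficient or not, recovers $U$ exactly with probability tending to one for all such designs.

> **Corollary 3.6 (Square designs).** Fix $\rho_x>1/2$. Every $N\times N$ orthogonal matrix with entries bounded in absolute value by $\exp\{-(\log\log N)^3\}$ is recovered as in Theorem 3.5(i). For a Hadamard matrix, the signs of $Z_j$ are all correct after $O(\log N)$ steps.

For PLS-SVD, Gjølbye et al. take the response $\theta(X_\star u_0)v_0^\top$ plus standard Gaussian noise, with retention $\rho_y$ and aspect ratio $\alpha_y$. They write $R_x^2$ for the squared overlap of the leading left singular vector with $u_0$.

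> **Corollary 3.7 (Removal of the ceiling).** In the setting of Theorem 3.5(i), PLS-SVD with the design $\sqrt N\lim_jZ_j$ coincides, with high probability, with PLS-SVD on the unmasked design.

Under their incoherence conditions, the closed forms of Gjølbye et al. for $\rho_x=1$ therefore apply. The threshold is $\theta_c=(\alpha_x\alpha_y)^{-1/4}\rho_y^{-1/2}$. Above it, with $s_0^2=\rho_y\theta^2$,
$$R_x^2\ \xrightarrow{P}\ \frac{\alpha_x\alpha_ys_0^4-1}{\alpha_ys_0^2(\alpha_xs_0^2+1)},$$
and this limit tends to one as $\theta$ grows. At $\alpha_x=1$ and $\rho_x=0.51$, the zero-filled ceiling is $0.51$, whereas the completed design loses nothing.

**Remark 3.8 (Role of the assumption).** Some bound on the entries is necessary. Let $U$ be a direct sum of normalized Hadamard matrices of order $h\asymp\log N$, with $q^h\ge N^{-1/2}$. Then $\mu_N\asymp(\log N)^{-1/2}$. With probability tending to one, some column loses all its nonzero entries, and its sign cannot be determined.

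Row correlations matter for stability. If rows $k$ and $l$ are equal and both miss column $i$, then $(e_k-e_l)e_i^\top$ is an unobserved tangent vector, and Proposition 3.4(i) fails. This happens for the first $N/2$ columns of a Sylvester matrix, which our theorem does not cover.

### 3.5 Proof outline

We expand the iterates into sums of products of entries of $U$, indexed by graphs. Orthogonality and small coherence make every graph other than a cactus negligible. The leave-one-out rule then forces the mask variables to pair as independent noise would, although the same mask is used at every step. This gives the state evolution, and the inverse moment of $\nu_t$ gives the contraction. The reserved mask converts small row and column errors into a small operator-norm error. Local convexity completes the recovery.

## 4 Conclusion

Whitening before masking stores redundancy in the design, and that redundancy can be decoded efficiently. For each weakly incoherent design, exact completion is possible in polynomial time when $\alpha_x(1-\rho_x)<1/2$, and the solution stops being isolated beyond that point. In the first regime, the ceiling of zero-filled PLS-SVD can be removed without using the response.

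## A Notation and proof guide

Appendix B evaluates graph sums of the design. Appendix C proves Theorem 3.2. Appendices D and E prove Propositions 3.3 and 3.4, and Appendix F assembles Theorem 3.5. Constants may depend on $(\gamma,q)$ and on the fixed graphs and polynomials, but never on $N$ or $U$.

A **rooted graph** is a finite connected multigraph with all degrees even and one distinguished vertex. Each vertex has row type or column type, and each edge $e$ carries a matrix $K_e$ of the corresponding size. A labelling assigns indices in $[N]$ to row vertices and indices in $[D]$ to column vertices, with the index of the root prescribed. We write $\hom G$ for the sum, over all labellings, of the product of the selected matrix entries. The sum $\operatorname{inj}G$ is restricted to labellings that give distinct indices to distinct vertices of the same type. All estimates are uniform in the root index.

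## B Graph sums of the design

**Lemma B.1.** Suppose $\|K_e\|_{\rm op}\le1$ for all $e$.

(a) $|\hom G|\le\prod_e\|K_e\|_{\rm op}$.

(b) Suppose also that $G$ has an edge, that every non-root vertex has degree at least four, and that $\|K_e\|_{\max}\le\mu$ for all $e$. Then $|\hom G|\le\mu$.

*Proof.* By the theorem of Nash-Williams (1961) and Tutte, a multigraph has two edge-disjoint spanning trees if every partition of its vertices into $k$ parts is crossed by at least $2(k-1)$ edges. A 4-edge-connected graph has at least $2k$ crossing edges for $k\ge2$. It therefore contains two such trees even after any two edges are deleted. We regard a single vertex as 4-edge-connected.

Fix the index of any one vertex. The sum of the products of squared entries along a spanning tree is at most one, as follows by summing from the leaves. By Cauchy–Schwarz, the sum of the absolute products over a graph containing two edge-disjoint spanning trees is at most
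$$\prod_{e\text{ outside the two trees}}\|K_e\|_{\max}. \tag{6}$$
By homogeneity, (a) only requires the bound $1$. Thus (6) proves both claims when $G$ is 4-edge-connected.

Otherwise, since all cuts are even, some vertex set avoiding the root has exactly two boundary edges. Choose a minimal such set $V$, and let $x,y\in V$ be the inner ends of its boundary edges. Add an auxiliary edge $xy$ to $G[V]$. Each cut of the resulting graph has the size of the boundary in $G$ of a proper subset of $V$. By minimality, this graph is 4-edge-connected.

Sum over the indices in $V\setminus\{x,y\}$ to obtain from $G[V]$ a matrix $M$ indexed by $x$ and $y$, diagonal if $x=y$. Choose two trees avoiding the auxiliary edge. By (6), the absolute row and column sums of $M$ are at most one, so $\|M\|_{\rm op}\le1$. In case (b), $G[V]$ has an edge, which the trees can also avoid. Then $\|M\|_{\rm op}\le\mu$.

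Replace $V$ and its boundary edges by one edge carrying the product of $M$ with the two boundary matrices. The result is a rooted graph with fewer vertices. Induction proves (a), and (a) applied to the smaller graph proves (b). ∎

A **cactus** is a connected graph in which each edge lies on exactly one cycle. Two parallel edges count as a cycle. For a bipartite rooted cactus, define
$$w(G):=\gamma_N^{\#\{\text{non-root column vertices}\}}\prod_{\text{cycles }C}c_{|C|},\qquad c_{2r}:=\frac{(-1)^{r-1}}r\binom{2r-2}{r-1}.$$
Set $w(G):=0$ if $G$ is not a cactus.

**Lemma B.2.** If every edge of $G$ joins a row to a column and carries $U$, then $\operatorname{inj}G=w(G)+O(\mu_N)$.

*Proof.* Allow also row–row edges carrying $J:=UU^\top-\gamma_NI$. A non-root vertex of degree two can be summed out of $\hom G$ using
$$U^\top U=I,\qquad UU^\top=\gamma_NI+J,\qquad JU=(1-\gamma_N)U,$$
$$J^2=(1-2\gamma_N)J+\gamma_N(1-\gamma_N)I.$$
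Identity edges are contracted, or deleted if they are loops. The procedure ends with a linear combination of the bare root, which has value one, and graphs covered by Lemma B.1(b). Hence $\hom G$ is within $O(\mu_N)$ of a polynomial in $\gamma_N$ that does not depend on $U$. Möbius inversion over vertex identifications gives the same conclusion for $\operatorname{inj}G$.

To identify the polynomial, let $U$ be the first $D$ columns of a Haar orthogonal matrix, so that $\mathbb E\mu_N\to0$. For an injective labelling, the formula of Collins and Śniady (2006) writes the expected product as a sum over all ways of pairing the edges at each vertex. Each choice splits the edge set $E$ into closed trails $C_1,\dots,C_l$ and contributes
$$N^{\,l-|E|}\Big(\prod_jc_{|C_j|}+O(N^{-1})\Big). \tag{7}$$
If $G$ has $v$ vertices, the number of labellings is asymptotic to $N^{v-1}$ times the power of $\gamma_N$ in the definition of $w$. Edge-disjoint closed trails are independent in the cycle space, so $l\le|E|-v+1$. Equality holds exactly when $G$ is a cactus and the trails are its cycles. Since the limiting aspect ratio is arbitrary, the polynomial is $w(G)$. ∎

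## C The state evolution

Put
$$B_{ki}:=1-S_{ki}/\rho_x,\qquad E_n:=F_n-U,\qquad \Xi_n:=B\odot E_n.$$
Then $A_n=U+\Xi_n$. The entries of $B$ are independent, bounded and centered, with variance $\sigma^2:=q/\rho_x$.

Consider bipartite rooted graphs whose edges carry either $U$ or a second matrix $\Xi$. Set $w_t(G):=t^jw(G)$ if $G$ is a cactus whose $\Xi$-edges form exactly $j$ cycles of length two, and set $w_t(G):=0$ otherwise.

Expanding (1) into walks and sorting the indices by their coincidences gives a finite identity
$$\sum_k\big(\mathcal F_p(U+\Xi)-U\big)_{ki}^2=\sum_Ga_G(p)\operatorname{inj}G, \tag{8}$$
with root index $i$ and coefficients depending only on $p$. Define
$$\mathcal E_N(p,t):=\sum_Ga_G(p)\,w_t(G),$$
which is a fixed polynomial in $(t,\gamma_N)$. Finally, set $\varepsilon_{0,N}=1$, $t_n=\sigma^2\varepsilon_{n,N}$ and $\varepsilon_{n+1,N}=\mathcal E_N(p_n,t_n)$.

### C.1 Pairing of the mask variables

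**Lemma C.1.** If the edges of $G$ carry $U$ or $\Xi_n$, then $\mathbb E\operatorname{inj}G=w_{t_n}(G)+O(\mu_N)$.

*Proof.* **Expansion.** An Euler tour presents $G$ as a polygon with some corners identified. Call its sides and corners *outer*. Replace each $\Xi_n$-side by a *chord* carrying $B$, together with a term of $E_n$ between the same corners. That term is either a single side carrying $-U$, or a walk of odd length at least three whose sides carry $U$ or $\Xi_{n-1}$. By (1), such a walk obeys the following rule.

(R) No side of the walk has the same row and column indices as the chord above it.

Repeat until all sides carry $U$. We obtain a finite linear combination of polygons with chords. Each chord spans an arc, and two such arcs are either nested or have no side in common. No outer corner is interior to one of these arcs.

Sort the labellings by the partition $\pi$ that they induce on the corners, and write $x\sim y$ for corners in the same block. Two chords *coincide* if they join the same two blocks. The expected product of the $B$-variables depends only on $\pi$, and it vanishes unless every chord coincides with another.

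By Lemma B.2, up to $O(\mu_N)$ we may replace each remaining sum by the weight $w$ of the quotient polygon. That quotient is a cactus exactly when $\pi$ is noncrossing. Call the resulting total the *leading term*. We show by induction on $n$ that it equals $w_{t_n}(G)$. Fix a contributing noncrossing partition.

**Nested chords do not coincide.** Suppose that a chord over $[x,y]$ coincides with one over a smaller arc $[x',y']$, and choose $[x,y]$ as short as possible. Noncrossing forces $x\sim x'$ and $y\sim y'$. Let $[z,z']$ be the side of the walk under $[x,y]$ that contains $[x',y']$. It carries a chord.

By (R) and symmetry, we may assume $z\not\sim x$. The block of $z$ then lies in the open arc $(x,x')$. The block of $z'$ either is that of $y$ or lies in $(y',y)$, so it avoids $[x,x']$. Any other chord coinciding with the chord over $[z,z']$ thus has one end in $(x,x')$ and the other outside $[x,x']$.

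By the nesting property, the arc of that other chord lies strictly inside $[x,y]$ and contains $[x',y']$. It therefore lies inside $[z,z']$. This contradicts the choice of $[x,y]$.

**Chords coincide in pairs.** Coinciding chords now span arcs $[x,y]$ and $[x',y']$ with no common side. Noncrossing gives
$$y\sim x',\qquad y'\sim x. \tag{9}$$
One arc runs from a row to a column, and the other from a column to a row. Hence three chords cannot coincide.

**The partner of an outer chord is outer.** In (9), suppose that $[x,y]$ is outer and that $[x',y']$ is a side of the walk under a chord over $[z,z']$. By (R) and symmetry, assume $z\not\sim x'$. The block of $z$ lies in $(y,x')$, and the block of $z'$ avoids $[y,x']$.

The partner of the chord over $[z,z']$ spans an arc inside the complementary arc $[z',z]$. It starts in the block of $z'$ and ends in the block of $z$. It must therefore contain the outer corner $y$ in its interior, which is impossible.

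**Factorization.** The restriction of $\pi$ to the outer corners is noncrossing. So the leading term vanishes unless $G$ is a cactus whose $\Xi_n$-edges form cycles of length two. In that case, glue the two arcs of each outer pair into a closed polygon, using (9).

A corner interior to these arcs belongs either to one of the two end blocks or to a block confined to that polygon. Since nested chords do not coincide, every inner chord has an end in a confined block. Its partner thus lies in the same polygon. Conversely, noncrossing partitions of the glued polygons can be chosen independently, because replacing a two-cycle of a cactus by a cactus joining the same two vertices gives a cactus.

The rule (R), the moments of $B$ and the weights $w$ therefore all factor over the glued polygons. Each outer pair contributes $\sigma^2$ times the leading term of $\mathbb E\sum_k(E_n)_{ki}^2$. For $n=0$, that leading term is one. For $n\ge1$, it is $\varepsilon_{n,N}$ by (8) and the induction hypothesis. Each pair thus contributes $t_n$, as required. ∎

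### C.2 Concentration in every row and column

Let $Q_i:=\|E_ne_i\|^2$. Lemma C.1 and (8) give $\mathbb EQ_i=\varepsilon_{n,N}+O(\mu_N)$.

A product $\operatorname{inj}G\cdot\operatorname{inj}G'$ is the sum of $\operatorname{inj}$ over the gluings of $G$ and $G'$ that identify their roots. If a second pair of vertices is identified, four edge-disjoint paths join it to the root, and the gluing is not a cactus. If only the roots are identified, the weights $w_t$ multiply. Consequently,
$$\mathbb E(Q_i-\varepsilon_{n,N})^2=O(\mu_N).$$

The variable $Q_i$ is a polynomial of some fixed degree $K$ in the mask. For such polynomials, hypercontractivity gives $\|Q\|_{L^r}\le(Cr)^{K/2}\|Q\|_{L^2}$ for $r\ge2$ (O'Donnell, 2014, Chapter 10). Take $r=20\log N$ and apply Markov's inequality and a union bound. With high probability,
$$\max_i|Q_i-\varepsilon_{n,N}|\le C(\log N)^{K/2}\sqrt{\mu_N},$$
which is $o(1)$ under Assumption 3.1. For rows, move the root in (8) from $i$ to $k$. This multiplies every weight by $\gamma_N$, and the same argument applies.

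### C.3 Identification of the recursion

It remains to show that $\mathcal E_N(p,t)\to\mathcal E(p,t)$ for $t\ge0$. Take $U$ Haar and $A=U+\sqrt tW$, with $W$ independent of $U$. Wick's formula pairs parallel $W$-edges. Each pair is a closed trail of length two and contributes $t/N$. The count following (7) therefore gives $\mathbb E\operatorname{inj}G=w_t(G)+o(1)$, and hence
$$\mathcal E_N(p,t)=D^{-1}\,\mathbb E\|\mathcal F_p(A)-U\|_F^2+o(1). \tag{10}$$

Write $f(A)=Ap(A^\top A)$. For $p(\lambda)=\lambda^j$,
$$\frac{\partial f(A)_{ki}}{\partial A_{ki}}=\sum_{a+b=j}[(AA^\top)^a]_{kk}[(A^\top A)^b]_{ii}+\sum_{a+b=j-1}[A(A^\top A)^a]_{ki}[A(A^\top A)^b]_{ki}.$$
The law of $A$ is invariant under left and right rotations, and $\|A\|_{\rm op}$ is bounded in every $L^r$. Thus the second sum tends to zero, and the diagonal entries concentrate on their normalized traces, in every $L^r$. With $m_b=\int\lambda^b\,d\nu_t$, the limit is
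$$(1-\gamma)m_j+\gamma\sum_{a+b=j}m_am_b=d_p.$$
By linearity, the derivative tends to $d_p$ for every $p$.

Since $\|A_{ki}\|_{L^r}=O(N^{-1/2})$, Taylor expansion in $A_{ki}$ yields
$$\mathbb E\|\mathcal F_p(A)-f(A)+d_pA\|_F^2=o(D).$$
Also, $\mathcal F_p(A)_{ki}$ is independent of $W_{ki}$, so $\mathbb E\langle\mathcal F_p(A),U\rangle=\mathbb E\langle\mathcal F_p(A),A\rangle$. Expanding the square in (10) now gives (3). Hence $\varepsilon_{n,N}\to\varepsilon_n$, which completes the proof of Theorem 3.2. ∎

## D The scalar analysis

*Proof of Proposition 3.3.* Write $\bar\gamma=1-\gamma$ and $s=1+t=\int\lambda\,d\nu_t$. The law $\nu_t$ has compact support. By Dozier and Silverstein (2007), its transform $m(z)=\int(\lambda-z)^{-1}d\nu_t$ satisfies
$$\frac m{1+\gamma tm}+\bar\gamma tm-zm(1+\gamma tm)=1. \tag{11}$$
This identity extends by continuity from the upper half-plane to $z<0$, where all three terms are nonnegative. Hence $m(z)\le1/(\bar\gamma t)$ if $\gamma<1$, and $m(z)\le1/(1-t)$ if $\gamma=1$. So $m(z)$ increases to a finite limit $m$ as $z\uparrow0$.

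At $z=0$, the left side of (11) has positive derivative in $m$. The implicit function theorem continues $m(z)$ to a real analytic function near zero. By Stieltjes inversion, $\nu_t$ is supported in a compact interval of $(0,\infty)$.

Equation (11) at zero reads $m=(1+\gamma tm)(1-\bar\gamma tm)$. Therefore
$$0\le sm-1=2\gamma tm-\gamma\bar\gamma t^2m^2\le2\gamma tm, \tag{12}$$
where the first inequality is Cauchy–Schwarz.

The functional (3) is continuous in the $C^1$ norm on that interval, and polynomials are dense in this norm. We may thus test it on $p(\lambda)=a/\lambda$. The double integral in $d_p$ vanishes, so $d_p=a\bar\gamma m$ and
$$\mathcal E(p,t)=1-2a(1-\bar\gamma sm)+a^2R,\qquad R:=m\big[\gamma^2+\bar\gamma^2(sm-1)\big]\ge\gamma^2m.$$
Direct expansion gives $sR=(1-\bar\gamma sm)^2+sm-1$. Minimizing over $a$ and using (12),
$$\inf_p\mathcal E(p,t)\le1-\frac{(1-\bar\gamma sm)^2}R=-t+\frac{sm-1}R\le-t+\frac{2t}\gamma.\qquad∎$$

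## E Local stability

The projection $P^\perp$ has entries
$$P^\perp_{(k,i),(l,j)}=\tfrac12\big[(UU^\top)_{kl}\,\delta_{ij}+U_{kj}U_{li}\big].$$
Thus $\|P^\perp-(\gamma_N/2)I\|_{\max}\le\mu_N$. Proposition 3.4 follows by applying the next lemma to $P$ and the observed set, and to $P^\perp$ and the missing set.

**Lemma E.1.** Let $\Pi$ be an orthogonal projection on $\mathbb R^{N\times D}$ such that
$$\|\Pi-d_NI\|_{\max}\le\mu_*:=\exp\{-(\log\log N)^3\},\qquad d_N\to d\in(0,1).$$
Let $\Delta$ be diagonal with independent Bernoulli entries of fixed mean $\rho>d$. With high probability, $\|\Delta x\|\ge c(d,\rho)\|x\|$ for all $x$ in the range of $\Pi$.

*Proof.* Write $\Delta$ as the maximum of independent masks $\Delta_1,\Delta_2$ with means $\rho_1\in(d,1)$ and $\rho_2>0$. Define
$$\Pi^\circ:=\Pi-d_NI,\qquad\Delta^\circ:=\Delta_1-\rho_1I,$$
$$M_j:=\Pi^\circ(\Delta^\circ\Pi^\circ)^j,\qquad\phi_j:=\max_{l\le j}\|M_l\|_{\max}.$$
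All these matrices have operator norm at most one.

**Alternating products have small entries.** Let a superscript $(c)$ denote the effect of flipping coordinate $c$ of $\Delta_1$. The difference $(M_j^{(c)}-M_j)_{ab}$ is a sum of fewer than $2^j$ signed products
$$(M_{l_0})_{ac}\,(M_{l_1})_{cc}\cdots(M_{l_{u-1}})_{cc}\,(M_{l_u})_{cb},\qquad l_0,\dots,l_u<j.$$
The first factor is at most $\phi_{j-1}$ in absolute value, the middle factors are at most one, and the last has $\ell^2$ norm at most one in $c$. Hence
$$\Big(\sum_c\max_a\big|(M_j^{(c)}-M_j)_{ab}\big|^2\Big)^{1/2}\le2^j\phi_{j-1}. \tag{13}$$

For any function $Q$ of the mask, $|\mathbb E[\Delta^\circ_{cc}Q]|\le\mathbb E|Q^{(c)}-Q|$. Apply this to
$$\mathbb E(M_j)_{ab}=\sum_c\Pi^\circ_{ac}\,\mathbb E\big[\Delta^\circ_{cc}(M_{j-1})_{cb}\big].$$
Cauchy–Schwarz and (13) give $|\mathbb E(M_j)_{ab}|\le2^j\,\mathbb E\phi_{j-1}$.

The moment inequality of Boucheron et al. (2005) gives, for $r\ge2$,
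$$\|Q-\mathbb EQ\|_{L^r}\le C\sqrt r\,\Big\|\Big(\sum_c(Q^{(c)}-Q)^2\Big)^{1/2}\Big\|_{L^r}.$$
Take $r=20\log N$. A maximum over at most $N^4$ entries then costs only a constant factor, and we obtain
$$\|\phi_j\|_{L^r}\le C\sqrt r\,2^j\,\|\phi_{j-1}\|_{L^r}.$$
For $h=\lceil K\log\log N\rceil$ with $K$ fixed, iteration yields $\|\phi_h\|_{L^r}\le\mu_*\exp\{C_K(\log\log N)^2\}$. By Markov's inequality, $\phi_h\le\sqrt{\mu_*}$ with high probability.

**Poorly observed vectors are spread out.** Let $T:=\Pi(I-\Delta_1)\Pi$. The square of each centered projection is a linear combination of itself and $I$. Thus
$$T^h=b_0I+b_1\Delta^\circ+\sum_\omega b_\omega\,\omega,\qquad\sum_\omega|b_\omega|\le C^h. \tag{14}$$
Here each $\omega$ is some $M_j$ with $j\le h$, possibly multiplied by $\Delta^\circ$ on either side. The last sum in (14) therefore has entries at most $C^h\sqrt{\mu_*}$.

Identity (14) also holds, with the same coefficients, for two free projections of traces $d_N$ and $\rho_1$ under a tracial state $\tau$. In that model, $\tau(\omega)=\tau(\Delta^\circ\omega)=0$. Since $d_N<\rho_1$, the norm of $T$ there is
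$$\Lambda_N=\Big(\sqrt{d_N\rho_1}+\sqrt{(1-d_N)(1-\rho_1)}\Big)^2$$
(Voiculescu et al., 1992, Section 3.6). The two possible diagonal values of $b_0I+b_1\Delta^\circ$ equal
$$\frac{\tau(\Delta_1T^h)}{\rho_1}\quad\text{and}\quad\frac{\tau((I-\Delta_1)T^h)}{1-\rho_1},$$
so both are at most $\Lambda_N^h$.

Fix $\Lambda$ with $\lim\Lambda_N<\Lambda<1$. Returning to the matrices, let $V$ be the spectral projection of $T$ onto $[\Lambda,1]$. Since $V\preceq\Lambda^{-h}T^h$, a sufficiently large $K$ gives
$$\max_cV_{cc}\le(\Lambda_N/\Lambda)^h+(C/\Lambda)^h\sqrt{\mu_*}\le(\log N)^{-2}.$$

**The second mask observes these vectors.** Condition on $\Delta_1$. On the range of $V$, the matrix $V\Delta_2V$ has mean $\rho_2I$. It is a sum of independent positive semidefinite matrices of norm at most $(\log N)^{-2}$. The matrix Chernoff bound (Tropp, 2012) gives $V\Delta_2V\succeq(\rho_2/2)V$, except with probability at most $N^2\exp\{-\rho_2(\log N)^2/8\}$.

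For $x$ in the range of $\Pi$, we now have
$$\|\Delta_1x\|^2=\langle x,(I-T)x\rangle\ge(1-\Lambda)\|x-Vx\|^2,$$
$$\|\Delta_2x\|\ge\sqrt{\rho_2/2}\,\|Vx\|-\|x-Vx\|.$$
Both $\|\Delta_1x\|$ and $\|\Delta_2x\|$ are at most $\|\Delta x\|$. The two inequalities bound $\|x-Vx\|$ and $\|Vx\|$ by a constant multiple of $\|\Delta x\|$. ∎

## F Proof of the completion theorem

**The convex neighborhood.** Suppose $q<\gamma/2$. The Hessian of (5) is
$$\nabla^2L(Z)[H,H]=\|\operatorname{sym}(Z^\top H)\|_F^2+\tfrac12\langle Z^\top Z-I,\,H^\top H\rangle+\|S\odot H\|_F^2.$$
At $Z=U$, it equals $\|P^\perp H\|_F^2+\|S\odot H\|_F^2$. Proposition 3.4(i) gives
$$c\|PH\|_F\le\|S\odot H\|_F+\|P^\perp H\|_F.$$
Hence $2c_0I\preceq\nabla^2L(U)\preceq2I$ for some $c_0=c_0(\gamma,q)\in(0,1]$.

If $\|Z-U\|_{\rm op}\le2\delta\le2$, the quadratic form changes by at most $12\delta\|H\|_F^2$. Fix $\delta:=c_0/12$. Then
$$c_0I\preceq\nabla^2L(Z)\preceq3I\qquad\text{whenever }\|Z-U\|_{\rm op}\le2\delta. \tag{15}$$

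**Stage 1.** Choose $\eta>0$ so that $q_1:=q/(1-\eta)<\gamma/2$. Independent masks with retentions $1-q_1$ and $\eta$ have maximum distributed as $S$. The algorithm draws them from their conditional law given $S$.

The factor (4), with $q_1$ in place of $q$, is below one, and the initial noise level is $q_1/(1-q_1)<1$. Proposition 3.3 therefore lets us choose the polynomials successively so that $\varepsilon_n$ falls below any prescribed positive constant in finitely many steps.

By Theorem 3.2, all rows and columns of $F_n-U$ have squared norm at most $\varepsilon_n+o(1)$. Clipping cannot increase any entrywise error, because $\mu_N\le1/\log N$ for large $N$. The same bounds thus hold for $F-U$, and $\|F-U\|_{\max}\le2/\log N$.

**Stage 2.** Conditionally on $S^{(1)}$, the entries
$$(Z_0-U)_{ki}=\big(1-S^{(2)}_{ki}/\eta\big)(F-U)_{ki}$$
are independent and centered. Suppose such a matrix has entries bounded by $b$, and all row and column sums of variances at most $v$. Then its norm is at most $C(\sqrt v+b\sqrt{\log N})$ with high probability, where $C$ is absolute (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13). Therefore
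$$\|Z_0-U\|_{\rm op}\le C\sqrt{\varepsilon_n/\eta}+o(1).$$
Choose the number of steps in stage 1 so that the first term is at most $\delta/2$.

**Stage 3.** The convex set $\{Z:\|Z-Z_0\|_{\rm op}\le\delta\}$ now contains $U$, and (15) holds throughout it. Projection onto it is nonexpansive in Frobenius norm, and $\nabla L(U)=0$. Hence
$$\|Z_{j+1}-U\|_F\le\big\|Z_j-U-\tfrac13\big(\nabla L(Z_j)-\nabla L(U)\big)\big\|_F\le(1-c_0/3)\,\|Z_j-U\|_F.$$
Since $\|Z_0-U\|_F\le\sqrt N$, this proves part (i). Corollaries 3.6 and 3.7 follow directly.

**Above the transition.** Suppose $q>\gamma/2$, and let $\mathcal M$ be the missing set. By Proposition 3.4(ii), no nonzero symmetric matrix $M$ has $UM$ vanishing on $\mathcal M$. Taking adjoints, the map $H\mapsto\operatorname{sym}(U^\top H)$ sends the matrices supported on $\mathcal M$ onto all symmetric matrices. By the implicit function theorem, the completions near $U$ form a manifold of dimension
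$$|\mathcal M|-D(D+1)/2=(q-\gamma/2+o(1))ND.$$

Finally, draw $U$ from Haar measure. With probability tending to one, it satisfies Assumption 3.1 and the surjectivity just proved. At every such $U$, the observation map on $\{Z:Z^\top Z=I\}$ is a submersion with fibers of positive dimension.

For a fixed mask and random seed, a procedure can be correct at no more than one point of each fiber. By Fubini's theorem in local coordinates, those points form a null set. Its average success probability therefore tends to zero. Hence its success probability also tends to zero along some deterministic sequence satisfying Assumption 3.1. This proves part (ii). ∎

## G Limitations

The design must be exactly whitened before masking, and its observed entries are noise-free. For $D<N$, the theorem covers neither unequal leverage nor strongly correlated rows. The critical case $\alpha_x(1-\rho_x)=1/2$ is not treated, and the constants deteriorate as it is approached. Below the transition, we prove that the algorithm finds the true design, without claiming that no other completion exists. The guarantees concern polynomial approximations of the inverse, and we report no simulations.
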